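# Eliminating overlapping conditioning from large deviation bounds for Bernoulli trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Let independent Bernoulli trials be indexed by the edges of an $n$-vertex graph, and condition on the event that the count at every vertex equals its mean. Suppose that the variances satisfy a spectral expansion condition, and that each mean is at least $C\log n$ away from the extreme values of its count, where $C$ depends only on the expansion and on a given $\epsilon\in(0,1]$. We prove that every monotone event, however rare, is then at most $n/(n-1)$ times as likely as it is for independent trials whose probabilities have been shifted by a factor within $1\pm\epsilon$. Under these hypotheses the result covers random regular graphs, 0–1 matrices with prescribed margins, and random factors and Eulerian orientations of expanders. For $d$-regular graphs, the Kim–Vu sandwich gives such a comparison only up to an additive error, which must be at least $\exp(-O(d))$.

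**AMS classifications** 60F10 Large deviations, 60E15 Inequalities, 05C80 Random graphs.

**Key words:** Bernoulli trials, deconditioning, monotone events, random regular graphs, Chernoff-Hoeffding bounds.

## Summary

Exact constraints on a random sample destroy the independence that most tail estimates require. Two forms of this difficulty are treated here.

1) **Instance**: $G_{n,d}$ is a uniformly random $d$-regular graph on $n$ vertices, and $\mathcal A$ is a monotone event that may be extremely unlikely.

**Question**: Can its probability be bounded by a calculation in the binomial graph $G(n,q)$?

2) **Instance**: Bernoulli trials with unequal probabilities $p_e$ are tallied by $n$ counters, and each trial is seen by two of them. Every counter is conditioned to equal its mean.

**Question**: What does it cost to remove all $n$ conditions?

**Subquestion**: How much do the conditions change the odds of one trial?

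The answers are as follows. Here $0<\epsilon\le1$, and $C$ and $K$ are absolute constants.

1) Let $p=d/(n-1)$, with $dn$ even and $\min(d,n-1-d)\ge C\epsilon^{-8}\log n$. For every increasing event $\mathcal A$,
$$Pr\{G_{n,d}\in\mathcal A\}\le \frac n{n-1}\,Pr\{G(n,\,p+\epsilon p(1-p))\in\mathcal A\}.$$
For decreasing events the same holds with $p-\epsilon p(1-p)$.

2.1) Let $w$ be the least distance from the mean of a counter to an end of its range. Let $\gamma\le1$ be a lower bound for the spectral gap defined in Section 1.1. If $\gamma^3\epsilon^8w\ge K\log n$, then the corresponding inequality holds for the heterogeneous problem. The event may be increasing in some trials and decreasing in the others.

2.2) Conditioning changes the odds of each trial by a factor $\exp(O(\log n/(\gamma^2w)))$, provided $\log n/(\gamma^2w)$ is below an absolute constant.

As an illustration, for fixed $k\ge3$ and $\log n\ll d\ll n^{1/(k-1)}$, the probability that $G_{n,d}$ has girth greater than $k$ is $\exp(-(1+o(1))d^k/2k)$.

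## 1.0 Background

A single conditioned count is cheap to remove. The following bound [Si-95] rests on the fact that an integer mean of a sum of Bernoulli trials is also its median [JS-68].

**Theorem** (Siegel). Let $X_1,\dots,X_m$ be independent Bernoulli trials whose sum has integer mean $k$. For nonnegative increasing $F$,
$$\mathrm E\Big[F(X)\,\Big|\,\sum_i X_i=k\Big]\le2\,\mathrm E[F(X)].\qquad\square$$

Because the error is multiplicative, large deviation estimates for monotone events survive the conditioning. The proof does not extend to overlapping counts. Raising some counts while holding the others fixed can force individual trials to be switched off, and monotonicity is lost.

Two general substitutes are in use. Consider $G_{n,d}$ with $2\le d\le n/4$. The first substitute is to divide by the probability that the binomial graph is $d$-regular. This costs a factor $\exp(\Theta(n\log d))$. The second is the sandwich conjectured by Kim and Vu [KV-04], and proved in [BIM-25] after the work of [DFRS-17], [GIM-19], [KRRS-20] and [GIM-20].

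**Theorem** (Behague, Il'kovič and Montgomery, 2025). For each $\epsilon>0$ there is a $C$ such that for $d\ge C\log n$ there are $p_*,p^*\in[(1-\epsilon)d/n,(1+\epsilon)d/n]$ and a coupling in which $G(n,p_*)\subset G_{n,d}\subset G(n,p^*)$ with probability $1-o(1)$. $\square$

For irregular degrees, a lower coupling appears in [GO-23].

A coupling transfers probabilities only up to its chance of failure. For $\epsilon\le 1$ that chance is at least $\exp(-4d)$, since a given vertex of the larger binomial graph is isolated at least that often. Thus for sparse graphs, neither method reaches the probabilities between $\exp(-\Theta(n\log d))$ and $\exp(-4d)$. Estimates in this range have been obtained for particular statistics, such as linear forms [CGJ-18], short cycles [MWW-04], and upper tails of subgraph counts [BK-26]. We show that for $d$ at least a large multiple of $\log n$, a multiplicative bound holds for all monotone events.

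The proof borrows several ideas.

- Padding a dependent process with dummy items so that it becomes exactly uniform is the method of Lueker and Molodowitch [LM-93].
- Deleting non-edges one at a time, and reducing the problem to conditional edge probabilities, is the plan of [GIM-19].
- Switchings go back to McKay [Mc-81]. Long alternating switchings are used in [GIM-20] and [BIM-25].
- Our random walk on fractional solutions is related to the cube method [DT-04] and to localization schemes [CE-22].

The new requirement is that the construction must work for *every* conditioned outcome, since a rare event may contain no typical ones. Two exact identities provide this. A suitably weighted alternating walk is Eulerian for every outcome. Suitably chosen deletion rates make the accumulated error a martingale for every outcome.

### 1.1 Formal definitions and preliminary inequalities

Let $G=(V,E)$ be a connected simple graph on $n\ge2$ vertices. Each edge $e=uv$ has two signs $\sigma_{e,u},\sigma_{e,v}\in\{\pm1\}$, which say whether its endpoints count its successes or its failures. For $x\in[0,1]^E$, put $x_{e,v}=x_e$ if $\sigma_{e,v}=1$, and $x_{e,v}=1-x_e$ otherwise. The *counter* at $v$ is
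$$N_v(x)=\sum_{e\ni v}x_{e,v}.$$
When all signs are positive, the counters are the degrees of a subgraph. When the two signs of every edge differ, they are the outdegrees of an orientation.

Let $p\in(0,1)^E$, and suppose that each $d_v=N_v(p)$ is an integer. Call $x$ *balanced* if $N_v(x)=d_v$ for all $v$. With $b_e=\sigma_{e,u}\mathbf 1_u+\sigma_{e,v}\mathbf 1_v\in\mathbb R^V$, this says that
$$\sum_e(x_e-p_e)b_e=0.$$
We assume that a balanced 0–1 vector exists. Throughout, $S$ is the vector of independent Bernoulli$(p_e)$ trials conditioned to be balanced. Put
$$w_v=\min(d_v,\ \deg v-d_v),\qquad w=\min_v w_v .$$
If $x$ and $\pi$ are balanced, then
$$\sum_{e\ni v}|x_e-\pi_e|\le 2w_v, \tag{1}$$
since each term is at most $x_{e,v}+\pi_{e,v}$ and at most $2-x_{e,v}-\pi_{e,v}$.

**Definition.** A *state* is a pair $(v,s)$ with $v\in V$ and $s=\pm1$. It has weight $w_{(v,s)}=w_v$. Each edge $e=uv$ gives two *links* labelled $e$:
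$$\{(u,\sigma_{e,u}),(v,-\sigma_{e,v})\}\qquad\text{and}\qquad\{(v,\sigma_{e,v}),(u,-\sigma_{e,u})\}. \tag{2}$$
This double cover of $G$ is either connected or consists of two copies of $G$. Let $\Gamma$ be a component. For functions $\phi$ on its states, put $\|\phi\|^2=\sum_a w_a\phi(a)^2$. For $c\in[0,\infty)^E$, define
$$\mathrm{gap}(c)=\min\Big\{\sum_{\text{links }\{a,a'\}\text{ of }\Gamma}c_{\mathrm{label}}\,(\phi(a)-\phi(a'))^2\ :\ \|\phi\|=1,\ \sum_a w_a\phi(a)=0\Big\}.$$

The gap is concave and nondecreasing in $c$. Our expansion hypothesis is a lower bound on the gap of the variances $p_e(1-p_e)$. For $G_{n,d}$ this gap is at least $1/4$ (Section 5).

Logarithms are natural, and implied constants are absolute except in Section 5.2. We write $\operatorname{logit}\pi=\log(\pi/(1-\pi))$. Each of $\log\pi$, $\log(1-\pi)$ and $\log(\pi(1-\pi))$ is a 1-Lipschitz function of $\operatorname{logit}\pi$.

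Besides Doob's submartingale inequality, we use two known tail bounds.

**Lemma A** (Freedman; for continuous time see [Ge-95]). Let $Z_t$, $0\le t\le T$, be a martingale with $Z_0=0$, jumps of size at most $b$, and predictable quadratic variation at most $U$. Then for $a>0$,
$$Pr\{\sup_t Z_t\ge a\}\le\exp\Big(-\frac{a^2}{2(U+ab)}\Big).\qquad\square$$

**Lemma B** (Tropp [Tr-12]). Let $Z$ be a sum of independent positive semidefinite matrices of order $m$, each of norm at most $b$, and let $\lambda_{\min}(\mathrm E[Z])\ge\mu>0$. Then
$$Pr\{\lambda_{\min}(Z)\le\mu/2\}\le m\exp(-\mu/8b).\qquad\square$$

A gap also controls how a disturbance at one edge spreads to the others.

**Lemma 1.** Suppose $\mathrm{gap}(c)\ge g>0$. Let $L=\sum_e c_eb_eb_e^{\mathsf T}$, with pseudoinverse $L^+$. Put $R_{ef}=b_e^{\mathsf T}L^+b_f$ and $R=2/(gw)$. Then:

1) The range of $L$ is the span of all the $b_e$, and $\sum_e c_eR_{ef}b_e=b_f$ for every $f$.

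2) $|R_{ef}|\le R$ for all $e,f\in E$.

3) If $x$ and $\pi$ are balanced, then $\sum_f|x_f-\pi_f|R_{ef}^2\le4R/g$ for every $e$.

**Proof:** See Appendix 1. ∎

Section 2 answers subquestion 2. Section 3 proves the main theorem. Section 4 records its consequences and limits, and Section 5 verifies its hypothesis in examples, including that of question 1.

## 2. The effect of conditioning on one trial

The estimate is stated with enough slack for later use: some trials may have been deleted, and the odds may be slightly perturbed. Taking $\pi=p$ and $\zeta=0$ gives item 2.2 of the Summary.

**Theorem 1.** Let $\pi\in[0,1)^E$ be balanced, with $\mathrm{gap}(\pi(1-\pi))\ge g$, where $0<g\le1$. Let $A=\{e:\pi_e>0\}$. Let $\nu$ be a probability measure on the balanced 0–1 vectors that vanish outside $A$, of the form
$$\nu(x)\ \propto\ \prod_{e\in A}\pi_e^{x_e}(1-\pi_e)^{1-x_e}\exp(\zeta_ex_e),\qquad|\zeta_e|\le\zeta .$$
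Put $m_e=\nu\{x_e=1\}$ and $\eta=\frac{\log n}{g}\big(\zeta+\frac1{gw}\big)$. If $\eta$ is below a suitable absolute constant, then
$$|\operatorname{logit}m_e-\operatorname{logit}\pi_e|=O(\eta)\qquad\text{for all }e\in A .$$

**Proof:** We attach a random walk to each $x$ in the support of $\nu$, and use its closed walks as switchings.

*The walk.* Direct each link in (2) from its first state to its second if $x_e=0$, and in reverse if $x_e=1$. Give the resulting arc the weight $|x_e-\pi_e|$, and discard arcs of weight zero. Flipping the trial that labels an arc out of $(v,s)$ changes $N_v$ by $s$. For an arc into $(v,s)$, the change is $-s$.

Since $x$ and $\pi$ are both balanced,
$$\sum_{e\ni v:\ x_{e,v}=0}\pi_{e,v}=\sum_{e\ni v:\ x_{e,v}=1}(1-\pi_{e,v}).$$
At either state of $v$, one side is the total weight in and the other is the total weight out. So the weighted digraph is Eulerian.

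Now add loops at each state of $v$.

- If $w_v=d_v$, add a loop labelled $e$ of weight $\pi_{e,v}$ for each $e\ni v$ with $x_{e,v}=1$.
- Otherwise, add a loop labelled $e$ of weight $1-\pi_{e,v}$ for each $e\ni v$ with $x_{e,v}=0$.

The weights in and out are now exactly $w_v$. Let $P_0$ be the corresponding transition matrix on $\Gamma$. Finally add an unlabelled loop of weight $w_v$, which gives the transition matrix $P=(I+P_0)/2$.

Call arcs and loops *steps*. The steps with a given label that leave a given state have total weight at most 1. Hence all steps with a given label have total weight at most 4.

The weights $w_a$ are stationary for $P_0$, so $P_0$ is a contraction for $\|\cdot\|$. Since $|x_e-\pi_e|\ge\pi_e(1-\pi_e)$, every $\phi$ of mean zero satisfies $\langle\phi,(I-P_0)\phi\rangle\ge\frac g2\|\phi\|^2$. Therefore
$$\|P\phi\|^2\le\tfrac12\big(\|\phi\|^2+\langle\phi,P_0\phi\rangle\big)\le(1-g/4)\|\phi\|^2 .$$
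Put $\Omega=\sum_a2w_a$, so that $2nw\le\Omega\le2n^2$. Put $k_t(a,a')=P^t(a,a')/(2w_{a'})$. The last inequality gives
$$|k_t(a,a')-1/\Omega|\le(1-g/8)^t/w .$$

Let $M=\lceil100g^{-1}\log n\rceil$ and $\kappa_t=1/\Omega+(1-g/8)^t/w$. Then $k_t\le\kappa_t$, and
$$\kappa:=\sum_{t=0}^M\kappa_t=O(1/(gw)).$$
Call $t$ *long* if $t\ge(M-2)/3$. For long $t$ we have $(1-g/8)^t\le n^{-4}$, whence
$$|k_t-1/\Omega|\le1/(w\Omega),\qquad\kappa_t\le2/\Omega. \tag{3}$$

*Counting switchings.* Fix $e\in A$ and one link of $\Gamma$ labelled $e$. Suppose $x$ directs it from $a$ to $a'$. The *value* of a walk through states $a_0,\dots,a_M$ is the product of its step weights divided by $\prod_{i=0}^M2w_{a_i}$. The walks of length $M$ from $a'$ to $a$ have total value $k_M(a',a)$.

Call such a walk a *switching* if the labels of its steps are distinct and differ from $e$. We bound the value of the other walks.

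Those that use the label $e$ have total value at most
$$4\sum_{i+j=M-1}\kappa_i\kappa_j\le16\kappa/\Omega,$$
since one of $i$ and $j$ is long.

For a step $h$, write $h^-$, $h^+$ and $|h|$ for its start, end and weight. The walks that repeat a label have total value at most
$$\sum_{i+j+l=M-2}\ \sum_{h,h'\text{ with equal labels}}k_i(a',h^-)\,|h|\,k_j(h^+,h'^-)\,|h'|\,k_l(h'^+,a).$$
Summing over all steps, we have $\sum_hk_i(a',h^-)|h|=1$. By stationarity, $\sum_{h'}|h'|k_l(h'^+,a)=1$ as well. One of $i,j,l$ is long.

- If $l$ is long, the first identity bounds the inner sum by $8\kappa_j/\Omega$.
- If $j$ is long, the first identity bounds it by $8\kappa_l/\Omega$.
- If $i$ is long, the second identity bounds it by $8\kappa_j/\Omega$.

The whole sum is thus at most $24M\kappa/\Omega$. By (3), for every $x$ the switchings have total value
$$\big(1+O(M/(gw))\big)/\Omega. \tag{4}$$

*Reversal.* Given $x$ and a switching, flip $e$ and the labels of the arcs in the switching. Do not flip the labels of its loops. Call the result $x'$.

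The flipped arcs form a closed directed walk with distinct labels in $A$. At each passage through a state, the changes to the counter cancel. So $x'$ is balanced and vanishes outside $A$.

In $x'$ the flipped arcs are reversed. The loops used are unchanged, because their labels were not flipped. The reversed walk is therefore a switching for $x'$. This is a bijection between the pairs (vector, switching) with $x_e=0$ and those with $x_e=1$.

For either value of $x_f$,
$$\pi_f^{x_f}(1-\pi_f)^{1-x_f}\,|x_f-\pi_f|=\pi_f(1-\pi_f).$$
Hence the bijection preserves $\nu(x)\cdot|x_e-\pi_e|\cdot(\text{value})$ to within a factor $\exp(\pm(M+1)\zeta)$. Summing and using (4) gives
$$(1-m_e)\pi_e=m_e(1-\pi_e)\exp(O(\eta)).\qquad∎$$

## 3.0 Eliminating the conditioning

**Theorem 2.** There is an absolute constant $K$ with the following property. In the setting of Section 1.1, let $0<\gamma,\epsilon\le1$, and suppose
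$$\mathrm{gap}(p(1-p))\ge\gamma,\qquad\gamma^3\epsilon^8w\ge K\log n .$$
Put $\beta=\exp(-\gamma^3\epsilon^8w/K)\le1/n$. Let $F:\{0,1\}^E\to[0,\infty)$ be nondecreasing in the coordinates of a set $E^+$ and nonincreasing in the rest. Let $Y$ consist of independent Bernoulli trials with probabilities
$$q_e=\begin{cases}p_e+\epsilon p_e(1-p_e),&e\in E^+,\\ p_e-\epsilon p_e(1-p_e),&e\notin E^+.\end{cases}$$
Then
$$\mathrm E[F(S)]\le\frac1{1-\beta}\,\mathrm E[F(Y)].$$

Complementing a trial and negating both of its signs changes neither the counters nor the gap. We may therefore assume that $E^+=E$.

The proof occupies the rest of this section, and uses the parameters
$$\delta=\frac\epsilon{50},\qquad T=\log\frac1\delta,\qquad g=\frac{\delta^2\gamma}{24},\qquad R=\frac2{gw},\qquad U=\frac{8TR}g .$$
Since $T^2=O(1/\delta)$, the hypothesis gives
$$\frac{U\log n}{g}=O\Big(\frac{\delta}{KT}\Big). \tag{5}$$
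We take $K$ large. In particular, $TR\le U\le\delta/2$.

### 3.1 A revealing process that preserves the counts

Draw $S$ and hide it from an observer. During the time interval $[0,T]$, some of the edges with $S_e=0$ will be publicly *deleted*. Let $A(t)$ be the set of edges not yet deleted. It always contains the support of $S$.

The observer maintains vectors $\pi,\theta,Q,H\in\mathbb R^E$, with $\pi_e=0$ outside $A$. Initially $\pi=p$ and the others vanish. The vector $\pi$ is an estimate of $S$, and $\theta$ accumulates the corrections that keep it balanced. At each time put $c_e=\pi_e(1-\pi_e)$, compute $R_{ef}$ from $c$ as in Lemma 1, and set
$$\alpha_e=1-c_eR_{ee}.$$

Between deletions,
$$\theta_e'=-\sum_{f\in A}(1-\pi_f)R_{ef}\quad(e\in E),\qquad\quad \pi_e'=1-\pi_e+c_e\theta_e',\quad H_e'=\frac{\alpha_e}{\pi_e}\quad(e\in A).$$

Every edge has an exponential variable $\xi_e$ of mean 1. These are independent of each other and of $S$. An edge $f$ with $S_f=0$ is deleted when $H_f$ reaches $\xi_f$. At that moment $\pi_f$ is set to 0, and the following jumps occur, computed from the values just before the deletion:
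$$\Delta\theta_e=\frac{\pi_fR_{ef}}{\alpha_f},\quad\Delta Q_e=(\Delta\theta_e)^2\quad(e\in E),\qquad\quad\Delta\pi_e=c_e\Delta\theta_e\quad(e\ne f).$$
The vector $Q$ changes at no other time.

There are three *alarms*:
$$\text{(i) some }|\theta_e|\ge\delta;\qquad\text{(ii) some }Q_e\ge2U;\qquad\text{(iii) }\mathrm{gap}(c)\le g .$$
The process stops at $\tau$, the earlier of $T$ and the time of the first alarm. It *succeeds* if no alarm rings in $[0,T]$. The four vectors and the alarms are determined by the observed history of deletions.

Before $\tau$, Lemma 1 applies. Thus $\frac12\le1-R\le\alpha_e\le1$, and all jumps satisfy $|\Delta\theta_e|\le2R\le\frac12$. The range of $L$ is fixed, so the $R_{ef}$ are smooth in $\pi$. Lemma 2 below keeps each undeleted $\pi_e$ in a compact subset of $(0,1)$. Hence the process is well defined, has bounded rates, and almost surely makes its deletions one at a time.

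By part 1 of Lemma 1, $\pi$ stays balanced. Between deletions,
$$\sum_e\pi_e'b_e=\sum_{e\in A}(1-\pi_e)b_e-\sum_{f\in A}(1-\pi_f)b_f=0,$$
and when $f$ is deleted,
$$\sum_e\Delta\pi_e\,b_e=\frac{\pi_f}{\alpha_f}(1-c_fR_{ff})b_f-\pi_fb_f=0 .$$

Without the corrections, an undeleted $\pi_e$ would follow the curve
$$r_e(t)=1-(1-p_e)\exp(-t),$$
which satisfies $r_e'=1-r_e$ and $(\operatorname{logit}r_e)'=1/r_e$.

**Lemma 2.** Let $t\le\tau$, and suppose that neither (i) nor (ii) has rung by time $t$. Then for $e\in A(t)$,
$$|\operatorname{logit}\pi_e-\operatorname{logit}r_e|\le4\delta, \tag{6}$$
$$|H_e-\log(r_e/p_e)-t|\le3\delta, \tag{7}$$
$$|\operatorname{logit}p_e+H_e+\theta_e-\operatorname{logit}\pi_e|\le3U. \tag{8}$$

**Proof:** Between deletions, $(\operatorname{logit}\pi_e)'=1/\pi_e+\theta_e'$. When another edge is deleted, $\operatorname{logit}\pi_e$ jumps by
$$\log(1+(1-\pi_e)\Delta\theta_e)-\log(1-\pi_e\Delta\theta_e),$$
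which is within $(\Delta\theta_e)^2$ of $\Delta\theta_e$. So
$$\operatorname{logit}\pi_e=\operatorname{logit}p_e+\int_0^t\frac{ds}{\pi_e}+\theta_e+J_e,\qquad|J_e|\le Q_e\le2U .$$
Also
$$0\le\int_0^t\frac{ds}{\pi_e}-H_e=\int_0^t(1-\pi_e)R_{ee}\,ds\le TR\le U .$$
These two statements give (8).

Let $z(t)=\int_0^t(1/\pi_e-1/r_e)\,ds$. Then
$$\operatorname{logit}\pi_e-\operatorname{logit}r_e=z+\theta_e+J_e,\qquad|\theta_e+J_e|\le2\delta .$$
If $z>2\delta$, then $\pi_e>r_e$ and $z$ is decreasing. If $z<-2\delta$, then $z$ is increasing. Since $z$ is continuous and starts at 0, we have $|z|\le2\delta$. This gives (6). It also gives (7), because $\int_0^tds/r_e=\log(r_e/p_e)+t$. ∎

Let $m_e(t)$ be the probability that $S_e=1$, given the observed history up to time $t$.

**Lemma 3.** For $t<\tau$ and $e\in A(t)$, we have $|\operatorname{logit}m_e-\operatorname{logit}\pi_e|\le\delta/T$.

**Proof:** The likelihood of the history, given $S=x$, is zero unless $x$ vanishes outside $A$. Otherwise it equals $\exp(-\sum_{e\in A}(1-x_e)H_e)$ times a factor, contributed by the deleted edges, that does not depend on $x$. So on balanced vectors vanishing outside $A$, the posterior law is proportional to
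$$\exp\Big(\sum_{e\in A}x_e(\operatorname{logit}p_e+H_e)\Big).$$

By construction, $\theta_e=b_e^{\mathsf T}\Theta$ for a single vector $\Theta\in\mathbb R^V$. Hence $\sum_e\theta_ex_e$ is the same for all balanced $x$, and may be added to the exponent. By (8), the posterior law has the form required by Theorem 1, with $\zeta=3U$. Here $\eta\le4U\log n/g$, and (5) completes the proof. ∎

### 3.2 Success is likely for every outcome

**Lemma 4.** For every balanced 0–1 vector $x$,
$$Pr\{\text{success}\mid S=x\}\ge1-\beta .$$

**Proof:** Condition on $S=x$. An edge $f\in A$ is then deleted at rate $(1-x_f)\alpha_f/\pi_f$.

*Alarm (i).* The drift of $\theta_e$, including its expected jumps, is
$$\sum_{f\in A}\big((1-x_f)-(1-\pi_f)\big)R_{ef}=b_e^{\mathsf T}L^+\sum_{f\in E}(\pi_f-x_f)b_f=0 .$$
Here we used that $\pi$ and $x$ are balanced, and that both vanish outside $A$. So $\theta_e$, stopped at $\tau$, is a martingale.

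By part 3 of Lemma 1, its predictable quadratic variation grows at rate
$$\sum_{f\in A}(1-x_f)\frac{\pi_f}{\alpha_f}R_{ef}^2\le2\sum_f|x_f-\pi_f|R_{ef}^2\le\frac{8R}g,$$
and so never exceeds $U$. Its jumps are at most $2R$. By Lemma A, $|\theta_e|$ reaches $\delta$ with probability at most $2\exp(-\delta^2/4U)$.

*Alarm (ii).* The compensator of $Q_e$ is the variation just estimated, so it is at most $U$. The compensated process has jumps at most $4R^2$ and predictable quadratic variation at most $4R^2U$. By Lemma A, $Q_e$ reaches $2U$ with probability at most
$$\exp(-U/16R^2)=\exp(-Tw/4).$$

*Alarm (iii).* We compare $c$ with a vector that has independent coordinates. Let $I_e(t)$ be the indicator of the event
$$\xi_e>\log(r_e(t)/p_e)+T+1,$$
and put
$$\tilde c_e(t)=\tfrac\delta2(1-p_e)\,r_e(t)\,I_e(t).$$
Suppose $t\le\tau$, and neither (i) nor (ii) has rung by time $t$. If $I_e(t)=1$, then by (7) $H_e$ has not reached $\xi_e$, so $e\in A(t)$. By (6),
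$$c_e\ge\tfrac12r_e(1-r_e)\ge\tfrac\delta2(1-p_e)r_e .$$
Thus $c(t)\ge\tilde c(t)$. It suffices to bound the probability that $\mathrm{gap}(\tilde c(t))\le g$ for some $t\le T$.

Exponential variables are memoryless, so for $s<t$ we have $Pr\{I_e(t)=1\mid I_e(s)=1\}=r_e(s)/r_e(t)$. Hence $\tilde c(t)$ is a martingale in its own filtration. Its mean satisfies
$$\mathrm E[\tilde c_e(t)]=\tfrac12\exp(-1)\,\delta^2p_e(1-p_e),$$
so $\mathrm{gap}(\mathrm E[\tilde c(T)])\ge\delta^2\gamma/6=4g$.

The gap is the least eigenvalue of a sum of quadratic forms, one for each edge, on a space of dimension less than $2n$. The form belonging to $e$ has norm at most $2\tilde c_e/w\le1/w$. Lemma B gives
$$Pr\{\mathrm{gap}(\tilde c(T))\le2g\}\le2n\exp(-gw/2).$$
By concavity, $\max(0,\,2g-\mathrm{gap}(\tilde c(t)))$ is a submartingale with values in $[0,2g]$. Doob's inequality now gives
$$Pr\{\mathrm{gap}(\tilde c(t))\le g\text{ for some }t\le T\}\le4n\exp(-gw/2).$$

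Altogether, the probability of failure is at most
$$n^2\exp(-\delta^2/4U)+n^2\exp(-Tw/4)+4n\exp(-gw/2).$$
We have $\delta^2/4U=\delta^2g^2w/64T$. So each of $\delta^2/4U$, $Tw/4$ and $gw/2$ is at least an absolute constant times $\gamma^3\epsilon^8w$. Since $\gamma^3\epsilon^8w\ge K\log n$, the total is at most $\beta$ when $K$ is large. ∎

### 3.3 Comparison with independent trials

**Proof of Theorem 2:** We now work in the observer's filtration, where $S$ is unknown. There an edge $e\in A$ is deleted at rate
$$\lambda_e=(1-m_e)\alpha_e/\pi_e .$$
Put $\Lambda_e(t)=\int_0^t\lambda_e\,ds$. Define $y_e(t)=\min(1,\,q_e\exp\Lambda_e(t))$ for $e\in A(t)$, and $y_e(t)=0$ otherwise.

Let $\bar F(y)$ be the expectation of $F$ for independent trials with probabilities $y_e$. It is nonnegative and multilinear, and its partial derivatives are nonnegative. The deletion of $e$ changes only the coordinate $y_e$, and so changes $\bar F(y)$ by $-y_e\partial_e\bar F$. The drift of $\bar F(y(t))$ is therefore
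$$\sum_{e\in A}(y_e'-\lambda_ey_e)\,\partial_e\bar F\le0 .$$
It follows that
$$\mathrm E[\bar F(y(\tau))]\le\bar F(q)=\mathrm E[F(Y)]. \tag{9}$$

We claim that when the process succeeds, $y_e(T)=1$ for all $e\in A(T)$. The first step is the bound
$$\Lambda_e(T)\ge\log(r_e(T)/p_e)-20\delta(1-p_e). \tag{10}$$

Suppose $p_e\le\frac12$. Lemma 3 gives $m_e/\pi_e\le1+2\delta/T$, so $\Lambda_e(T)\ge H_e(T)-T-2\delta$. By (7), this is at least $\log(r_e(T)/p_e)-5\delta$, which proves (10).

Suppose $p_e>\frac12$. Lemma 3, (6) and $\alpha_e\ge1-\delta$ give $\lambda_e\ge(1-10\delta)(1-r_e)/r_e$. Moreover,
$$\int_0^T\frac{1-r_e}{r_e}\,dt=\log\frac{r_e(T)}{p_e}\le2(1-p_e).$$
Again (10) follows.

Next, $\log r_e(T)=\log(1-\delta(1-p_e))\ge-2\delta(1-p_e)$, while
$$\log(q_e/p_e)\ge\tfrac\epsilon2(1-p_e)=25\delta(1-p_e).$$
Combining these with (10) shows that $\log q_e+\Lambda_e(T)\ge0$, which proves the claim.

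On success, then, $y(T)$ is the indicator of $A(T)$. This set contains the support of $S$, so $\bar F(y(T))\ge F(S)$. By (9) and Lemma 4,
$$\mathrm E[F(Y)]\ge\mathrm E\big[F(S)\,Pr\{\text{success}\mid S\}\big]\ge(1-\beta)\,\mathrm E[F(S)].\qquad∎$$

## 4. Consequences and limits

The corollaries in this section assume the hypotheses of Theorem 2. Let $Y^+$ and $Y^-$ consist of independent trials with probabilities $p_e\pm\epsilon p_e(1-p_e)$. The first corollary is the analog of the sampling bound in [Si-95].

**Corollary 1.** Let the $W_e$ be nonnegative random variables that are independent of the trials, but may depend on each other arbitrarily. For measurable, coordinatewise increasing $\Phi$ and any $a$,
$$Pr\{\Phi((W_eS_e)_e)>a\}\le2\,Pr\{\Phi((W_eY^+_e)_e)>a\}.$$

**Proof:** Apply Theorem 2 to $F(x)=Pr\{\Phi((W_ex_e)_e)>a\}$. ∎

**Corollary 2.** There is a coupling in which, for every balanced 0–1 vector $x$,
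$$Pr\{Y^-\le S\le Y^+\mid S=x\}\ge1-2\beta .$$

**Proof:** Give each $x$ the supply $(1-\beta)Pr\{S=x\}$, and each $y$ the capacity $Pr\{Y^+=y\}$. Allow flow from $x$ to $y$ when $x\le y$. Theorem 2, applied to indicators of increasing events, is the max-flow min-cut condition for shipping all of the supply. Match the leftover mass arbitrarily. Do the same for $Y^-$, and combine the two couplings conditionally on $S$. ∎

For regular graphs with $\min(d,n-1-d)\gg\log n$, averaging over $x$ recovers the Kim–Vu sandwich. The transfer of rare events comes from the uniformity in $x$.

Neither the shift nor the logarithm can be dropped. The event that the minimum degree is at least $d$ is increasing, and it is certain in $G_{n,d}$. For $1\le d\le n/2$, its probability in $G(n,p)$ tends to zero. For $1\le d\le\frac13\log n$, its probability tends to zero even in $G(n,2p)$, which has isolated vertices.

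## 5. Applications

The expansion hypothesis is easy to check in the usual models.

**Lemma 5.** The quantity $\mathrm{gap}(p(1-p))$ has the following lower bounds.

1) For $G_{n,d}$ with $1\le d\le n-2$, it is at least $1/4$.

2) Let $G$ be connected and $D$-regular, and let its adjacency eigenvalues other than $\pm D$ have modulus at most $(1-\gamma_0)D$. For uniformly random $d$-factors of $G$ with $0<d<D$, and for uniformly random Eulerian orientations of $G$, the gap is at least $\gamma_0/2$.

3) Let $G$ be complete or complete bipartite, with all signs positive and $w\ge4$. Put $\Sigma=\sum_vd_v$. If $\rho\,d_ud_v/\Sigma\le p_{uv}\le1-\rho$ for all edges, where $\rho>0$, then the gap is at least $\rho^2/2$.

**Proof:** See Appendix 2. ∎

Part 1 and Theorem 2 give item 1 of the Summary. Part 2 includes regular tournaments. In part 3 the degrees may have very different orders of magnitude. When the odds $p_{uv}/(1-p_{uv})$ are products of vertex weights, $S$ is a uniformly random graph with the given degrees, or a uniformly random 0–1 matrix with the given margins.

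### 5.1 Tail bounds under conditioning

Let $B_1,B_2,\dots\subset E$ be sets of at most $k$ edges each. Let $Z(x)$ count those on which $x$ is identically 1. For independent trials with probabilities $p_e$, let $\mu=\mathrm E[Z]$. Let $\Delta$ be the expected number of ordered pairs of distinct intersecting sets that are both counted. Janson's inequalities [JLR-00] state that for these trials, and $t\ge0$,
$$Pr\{Z=0\}\le\exp(-\mu+\Delta/2),\qquad Pr\{Z\le\mu-t\}\le\exp\Big(-\frac{t^2}{2(\mu+\Delta)}\Big).$$

**Corollary 3.** Under the hypotheses of Theorem 2,
$$Pr\{Z(S)=0\}\le2\exp\big(-(1-\epsilon)^k\mu+\Delta/2\big),$$
$$Pr\{Z(S)\le(1-\epsilon)^k\mu-t\}\le2\exp\Big(-\frac{t^2}{2(\mu+\Delta)}\Big).$$
If $a_e\in[0,1]$ and $t\ge\mu'=(1+\epsilon)\sum_ea_ep_e>0$, then
$$Pr\Big\{\sum_ea_eS_e\ge t\Big\}\le2\exp(t-\mu')\,(\mu'/t)^t .$$

**Proof:** The first two events are decreasing. Passing to $Y^-$ leaves the mean of $Z$ between $(1-\epsilon)^k\mu$ and $\mu$, and does not increase $\Delta$. The third event is increasing, and the estimate is twice the usual Chernoff-Hoeffding bound for $Y^+$. ∎

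### 5.2 The girth of a regular graph

The next example shows that a transferred bound can have the correct exponent. A sharper formula is known in the narrower range $d^{2k-1}=o(n)$ [MWW-04].

**Corollary 4.** Fix $k\ge3$, and let $\log n\ll d\ll n^{1/(k-1)}$, with $dn$ even. Then
$$Pr\{G_{n,d}\text{ has girth greater than }k\}=\exp\big(-(1+o(1))\,d^k/2k\big).$$

**Proof:** For $k$-cycles, $\mu\sim d^k/2k$ and $\Delta=O(\mu^2/nd)=o(\mu)$. Corollary 3, with $\epsilon$ tending slowly to zero, gives the upper bound.

The lower bound is a routine switching argument. List the cycles of $K_n$ of length at most $k$ in order of length. Let $\mathcal C$ be one of them, of length $j$, and let $\mathcal B$ be the event that no earlier cycle is present. Let $\mathcal D$ be a set of edges of $\mathcal C$, and let $uv$ be another edge of $\mathcal C$.

Take a $d$-regular graph in $\mathcal B$ that contains $\mathcal D$ and $uv$. Choose an oriented edge $xy$ whose ends are at distance at least $k$ from every vertex of $\mathcal C$. There are $nd-O(d^k)=(1-o(1))nd$ choices. Replace $uv$ and $xy$ by $ux$ and $vy$.

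Any new cycle is of one of two kinds. It may contain an old path from $\{u,v\}$ to $\{x,y\}$, and then its length exceeds $k$. Otherwise it contains a $u$–$v$ path and an $x$–$y$ path. Each has length at least $j-1$, because the old graph has no cycle shorter than $j$. In both cases the new cycle is longer than $j$.

So the new graph lies in $\mathcal B$ and contains $\mathcal D$. It arises in at most $d^2$ ways. Hence, given $\mathcal B$ and $\mathcal D$, the edge $uv$ has probability at most $(1+o(1))d/n$. Consequently
$$Pr\{\mathcal C\text{ is present}\mid\mathcal B\}\le(1+o(1))(d/n)^j .$$
Multiplying over the list gives the lower bound $\exp\big(-(1+o(1))\sum_{j=3}^kd^j/2j\big)$, and the last term of the sum dominates. ∎

## 6. Conclusions

Given expansion and means at least $C\log n$ from their extremes, $n$ overlapping counts can be removed at the cost of a factor $n/(n-1)$ and a small shift in the probabilities. Upper bounds for monotone events of independent trials then apply to the conditioned trials at every scale of probability.

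The theorem does not supply lower bounds for rare events, and the exponents in $\gamma^3\epsilon^8$ have not been optimized. Two further questions are left open. One is the correct multiplicative cost when $w$ is smaller than $\log n$. The other is the case where a trial belongs to three or more counters, for which the closed walks of Section 2 are not available.

## Appendix 1. Proof of Lemma 1

We first show that every $z\in\mathbb R^V$ has a companion $\hat z$ with
$$b_e^{\mathsf T}\hat z=b_e^{\mathsf T}z\ \text{ for all }e\in E,\qquad g\sum_vw_v\hat z_v^2\le z^{\mathsf T}Lz. \tag{11}$$
Put $\phi(v,s)=sz_v$. By (2), the difference of $\phi$ across either link labelled $e$ is $b_e^{\mathsf T}z$.

If $\Gamma$ is the whole double cover, then $\phi$ has mean zero, and $\hat z=z$ satisfies (11). Otherwise $\Gamma$ has one state $(v,s_v)$ for each vertex and one link for each edge. Let $\bar\phi$ be the weighted mean of $\phi$ on $\Gamma$, and take $\hat z_v=s_v(\phi(v,s_v)-\bar\phi)$. Subtracting a constant changes no differences, so (11) follows from the definition of the gap.

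1) By (11), $Lz=0$ forces $b_e^{\mathsf T}z=0$ for all $e$. So the range of $L$ is the span of the $b_e$. Hence $\sum_ec_eR_{ef}b_e=LL^+b_f=b_f$.

2) Let $e=uv$ and $z=L^+b_e$. Then $z^{\mathsf T}Lz=R_{ee}$ and $b_f^{\mathsf T}\hat z=R_{ef}$. Therefore
$$R_{ee}^2\le2(\hat z_u^2+\hat z_v^2)\le\frac{2R_{ee}}{gw},$$
so $R_{ee}\le R$. The Cauchy–Schwarz inequality gives $|R_{ef}|\le R$.

3) With the same $z$, (1) and (11) give
$$\sum_f|x_f-\pi_f|R_{ef}^2\le2\sum_v\hat z_v^2\sum_{f\ni v}|x_f-\pi_f|\le4\sum_vw_v\hat z_v^2\le\frac{4R}g.\qquad∎$$

## Appendix 2. Proof of Lemma 5

In parts 1 and 2, $G$ is $D$-regular and $p$ is constant. We have $p=d/D$ for factors and $p=\frac12$ for orientations. In both cases $w_v=D\min(p,1-p)$. If $\lambda$ is the second largest adjacency eigenvalue of $\Gamma$, then the gap equals
$$\frac{p(1-p)(D-\lambda)}w\ge\frac{D-\lambda}{2D}.$$
For orientations, and for factors of bipartite graphs, $\Gamma$ is a copy of $G$. Otherwise the eigenvalues of $\Gamma$ are those of $G$ together with their negatives. This proves part 2. For $G=K_n$ we have $D=n-1$ and $\lambda=1$, which proves part 1.

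For part 3, we have $p_{uv}(1-p_{uv})\ge\rho^2d_ud_v/\Sigma$. Write $d_a=d_v$ for a state $a$ of $v$. Given $\phi$ with $\sum_aw_a\phi(a)=0$, put
$$\Psi=\min_t\sum_ad_a(\phi(a)-t)^2 .$$
Since $d_a\ge w_a$, we have $\Psi\ge\|\phi\|^2$.

The graph $\Gamma$ is bipartite, and its two sides have the same total $d$-weight, say $\Sigma_0$. Expanding in terms of the means and variances of $\phi$ on the two sides gives
$$\sum_{a,a'}d_ad_{a'}(\phi(a)-\phi(a'))^2\ge\Sigma_0\Psi,$$
where $a$ ranges over one side and $a'$ over the other.

If $G$ is complete bipartite, then all these pairs are links, and $\Sigma_0=\Sigma/2$.

If $G$ is complete, then $\Sigma_0=\Sigma$, and only the pairs $(v,1),(v,-1)$ are not links. They contribute at most $2\Psi\max_vd_v$. This is at most $\Sigma\Psi/2$, because $\max_vd_v\le n\le\Sigma/4$.

In either case the links contribute at least $\Sigma\Psi/2$, so the gap is at least $\rho^2/2$. ∎
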